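\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Opacity Criteria for Discrete Event Systems under Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Sensor attacks alter what the user of a discrete event system sees, and so they can create or destroy opacity. Zheng, Liu, Shu, and Lin recently gave criteria for opacity under such attacks, for a finite deterministic system, regular attack languages, and two languages marked by sets of states. Their criteria cover a user who knows the attack model ($W$-$CA$-opacities) and a user who does not ($N$-$CA$-opacities). In this paper, we give a short, self-contained proof of all of these criteria, for the same automata and under the same assumptions. We note that observers and detectors, with or without a sink state, satisfy the same two one-step conditions, and we show that these conditions imply an identity between marked languages. This identity replaces the state-estimate theorems and the observer--detector comparison used in the original proof. The observer tests for strong opacity, weak opacity, and non-opacity, and the polynomial detector tests for the last two, are all obtained from it.

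{\bf Keywords:} Discrete event systems, opacity, sensor attacks, observers, detectors, automata
\end{abstract}

\section{Introduction}

A user who watches a discrete event system (DES) may or may not be able to tell one kind of behavior from another. If the user is an adversary, the designer wants the two kinds to be confused. If the user is a supervisor or a diagnoser, the designer wants them to be separated. Opacity \cite{mazare,bryans} expresses both requirements.

A secret can be specified by a language \cite{badouel,lin} or by a set of states \cite{saboori}, and the two approaches are compared in \cite{wu,balun21}. Strong opacity, weak opacity, and non-opacity of languages are introduced in \cite{lin}. Weak opacity and non-opacity can be checked in polynomial time \cite{zhang12,balun20}, whereas strong opacity is PSPACE-complete \cite{cassez,balun20}. Surveys can be found in \cite{jacob,yin}.

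When observations travel over a network, an attacker may rewrite them \cite{wakaiki,su,meira}. In the ALTER model of \cite{alter}, the event of an attackable transition is reported as an arbitrary string of a language attached to that transition. Zheng, Liu, Shu, and Lin \cite{source} study opacity in this model. They define $W$-$CA$-opacities for a user who knows the attack model and $N$-$CA$-opacities for a user who is unaware of it. For a finite deterministic system, regular attack languages, and two languages marked by sets of states, they obtain a reduction to classical opacity (their Theorem~2), observer tests (Corollary~2 and Theorem~3), and polynomial detector tests for weak opacity and non-opacity (Theorems~4 and~5).

The proof in \cite{source} is built in layers. The observer tests use the criterion of \cite{lin} and two descriptions of state estimates, one without attacks and one from \cite{alter}. Each detector test is then reduced to an observer test through the comparison of detectors with observers in \cite{shu}. Language inclusion and product algorithms \cite{balun20,balun21} offer another way to decide the same properties, but they use different automata and do not by themselves justify the detector tests.

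In this paper, we prove all five results without these layers. We call an automaton a \emph{tracker} if each successor of a state is a subset of its one-step estimate, and any two elements of that estimate lie in a common successor. Observers and detectors are trackers, and they remain trackers when a sink is added. Lemma~\ref{lem:track} computes the relevant marked languages of every tracker at once. Each test then says that one such language, or its counterpart in a product, is empty or nonempty. We never compute the state estimate of a string or compare a detector with an observer, and the proofs invoke no earlier result.

The five results belong to \cite{source}, and our contribution is the proof, together with its extension to arbitrary trackers. Its ingredients have the following origins. Lemma~\ref{lem:sub} is the classical construction for regular substitutions \cite{hopcroft}, applied to attacks in \cite{alter,source}. Tracing an element backward through a sequence of sets is the usual argument for the subset construction \cite{rabin}; a backward argument relating detectors to observers appears in \cite[Lemma~2.1]{kzhang}. Following two paths with the same observation is the idea behind the twin plant \cite{jiang} and the detector \cite{shu}.

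Section~\ref{s2} recalls opacity and the ALTER model, and Section~\ref{s3} recalls the definitions of \cite{source}. Sections~\ref{s4} and~\ref{s5} treat $W$-$CA$-opacities and $N$-$CA$-opacities, respectively. Section~\ref{s6} reads off the polynomial tests, and Section~\ref{s7} concludes the paper.

\section{Background}\label{s2}

\subsection{Opacity of Discrete Event Systems}

The system is a finite deterministic automaton
$$
G=(Q,\Sigma,\delta,q_0),
$$
whose partial transition function $\delta$ is also viewed as a set of triples $(q,\sigma,q')$. The events are divided into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases the unobservable events.

For any automaton $H$, deterministic or not, and any set $M$ of its states, $L_m(H,M)$ denotes the set of labels of the paths from the initial state to $M$. We write $L(H)$ when $M$ contains all states. An automaton is \emph{accessible} if every state can be reached from the initial state. For an accessible automaton,
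\begin{equation}\label{eq:acc}
M=\emptyset \;\Leftrightarrow\; L_m(H,M)=\emptyset .
\end{equation}

\begin{definition}[\cite{lin}]\label{def:op}
Let $J,K\subseteq L(H)$. With respect to $K$ and $P$, the language $J$ is \emph{strongly opaque} if $P(J)\subseteq P(K)$, \emph{weakly opaque} if $P(J)\cap P(K)\neq\emptyset$, and \emph{not opaque} if $P(J)\cap P(K)=\emptyset$.
\end{definition}

These conditions are often written with $J$ and $P^{-1}P(K)$ in place of $P(J)$ and $P(K)$. The two forms agree because, for $s\in J$, the statement $s\in P^{-1}P(K)$ means $P(s)\in P(K)$.

\subsection{Sensor attacks}

Let $\Sigma_o^a\subseteq\Sigma_o$ be the set of attackable events. A transition of $G$ is \emph{attackable} if its event is in $\Sigma_o^a$. The ALTER model \cite{alter} assigns to each attackable transition $tr$ a language $A_{tr}\subseteq\Sigma_o^*$. For every other transition $tr=(q,\sigma,q')$, we put $A_{tr}=\{\sigma\}$. If $s\in L(G)$ is generated by the transitions $tr_1,\dots,tr_k$, then its attacked versions and its possible observations are
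$$
\Theta^a(s)=A_{tr_1}\cdots A_{tr_k},\qquad \Phi^a(s)=P(\Theta^a(s)),
$$
where $\Theta^a(\varepsilon)=\{\varepsilon\}$. Both maps are extended to languages by taking unions.

As in \cite{source}, we assume throughout that the language $A_{tr}$ of each attackable transition is marked by a given finite automaton $G_{tr}$, and that
$$
J=L_m(G,Q_J),\qquad K=L_m(G,Q_K)
$$
for given sets $Q_J,Q_K\subseteq Q$. These sets may overlap. An attack language may be infinite and may contain $\varepsilon$.

\section{Opacities under sensor attacks}\label{s3}

A user who knows the attack model expects the strings of $K$ to be observed as $\Phi^a(K)$. A user who does not know it expects $P(K)$. This gives the two definitions of \cite{source}.

\begin{definition}[$W$-$CA$-opacity]
With respect to $K$ and $\Phi^a$, the language $J$ is
\begin{enumerate}
\item strongly $W$-$CA$-opaque if $\Phi^a(J)\subseteq\Phi^a(K)$;
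\item weakly $W$-$CA$-opaque if $\Phi^a(J)\cap\Phi^a(K)\neq\emptyset$;
\item not $W$-$CA$-opaque if $\Phi^a(J)\cap\Phi^a(K)=\emptyset$.
\end{enumerate}
\end{definition}

\begin{definition}[$N$-$CA$-opacity]
With respect to $K$, $P$, and $\Phi^a$, the language $J$ is
\begin{enumerate}
\item strongly $N$-$CA$-opaque if $\Phi^a(J)\subseteq P(K)$;
\item weakly $N$-$CA$-opaque if $\Phi^a(J)\cap P(K)\neq\emptyset$;
\item not $N$-$CA$-opaque if $\Phi^a(J)\cap P(K)=\emptyset$.
\end{enumerate}
\end{definition}

We omit the words ``with respect to'' for these six properties. In each setting, non-opacity is the negation of weak opacity, so it needs no separate argument.

\section{Verification of $W$-$CA$-opacities}\label{s4}

The automaton $G^a$ of \cite{alter,source} is obtained from $G$ as follows. Each attackable transition $tr=(q,\sigma,q')$ is deleted, and a fresh copy of $G_{tr}$ is inserted. We add $\varepsilon$-transitions from $q$ to the initial state of this copy and from its marked states to $q'$. Let $\tilde Q$ be the set of inserted states, and let
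$$
J^a=L_m(G^a,Q_J),\qquad K^a=L_m(G^a,Q_K).
$$

\begin{lemma}\label{lem:sub}
$P(J^a)=\Phi^a(J)$ and $P(K^a)=\Phi^a(K)$.
\end{lemma}

\begin{IEEEproof}
Cut a path of $G^a$ from $q_0$ to $Q_J$ at each visit to $Q$. Every piece is either a retained transition $tr$ or one passage through a copy $G_{tr}$. In both cases, the piece leads from the source of $tr$ to its target, and the possible labels of such pieces form $A_{tr}$. Conversely, pieces for consecutive transitions of $G$ can be joined. Hence $J^a=\Theta^a(J)$, and likewise $K^a=\Theta^a(K)$. Now apply $P$.
\end{IEEEproof}

\begin{theorem}[Theorem~2 of \cite{source}]\label{thm:red}
$J$ is strongly (weakly, not) $W$-$CA$-opaque if and only if $J^a$ is strongly (weakly, not) opaque with respect to $K^a$ and $P$.
\end{theorem}

\begin{IEEEproof}
Substitute Lemma~\ref{lem:sub} into Definition~\ref{def:op}.
\end{IEEEproof}

We now describe the automata on which the tests are run. Let $H$ be $G$ or $G^a$. For a set $d$ of states of $H$, let $UR(d)$ be the set of states reachable from $d$ by zero or more transitions labeled in $\Sigma_{uo}\cup\{\varepsilon\}$. The \emph{one-step estimate} of $d$ under $\sigma\in\Sigma_o$ is
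$$
F(d,\sigma)=\bigcup_{p\in d}UR\big(\{q:(p,\sigma,q)\text{ is a transition of }H\}\big).
$$

\begin{definition}\label{def:track}
A \emph{tracker} of $H$ is an accessible automaton $T$ over $\Sigma_o$, possibly nondeterministic but without $\varepsilon$-transitions, whose states are sets of states of $H$. Its initial state is $d_0=UR(\{q_0\})$, and for every state $d$ and every $\sigma\in\Sigma_o$:
\begin{enumerate}
\item[(a)] each $\sigma$-successor of $d$ is a subset of $F(d,\sigma)$;
\item[(b)] any two elements of $F(d,\sigma)$, equal or not, belong to a common $\sigma$-successor of $d$.
\end{enumerate}
We write $T_J$ and $T_K$ for the sets of states of $T$ that meet $Q_J$ and $Q_K$, respectively.
\end{definition}

The following lemma is the core of the paper.

\begin{lemma}\label{lem:track}
Let $T$ be a tracker of $H$, and let $M,M'$ be sets of states of $H$. A string $t$ can lead $T$ from $d_0$ to a state that meets both $M$ and $M'$ if and only if
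$$
t\in P(L_m(H,M))\cap P(L_m(H,M')).
$$
\end{lemma}

\begin{IEEEproof}
Let $t=\sigma_1\cdots\sigma_k$, where $k\ge0$. Call $p_0,\dots,p_k$ a \emph{chain} if $p_0\in d_0$ and $p_i\in F(\{p_{i-1}\},\sigma_i)$ for $1\le i\le k$. Cutting a path of $H$ just before each observable transition, or joining such pieces, shows that $t\in P(L_m(H,M))$ exactly when some chain ends in $M$. The same holds for $M'$.

Suppose that $d_0,\dots,d_k$ is a path of $T$ labeled $t$. By (a), each element of $d_i$ lies in $F(\{p\},\sigma_i)$ for some $p\in d_{i-1}$. Going backward, we see that every element of $d_k$ ends a chain. This proves the ``only if'' part.

Conversely, let $(p_i)$ and $(p_i')$ be chains ending in $M$ and $M'$. Both start in $d_0$. If $p_{i-1},p'_{i-1}\in d_{i-1}$, then $p_i,p_i'\in F(d_{i-1},\sigma_i)$, so (b) gives a $\sigma_i$-successor $d_i$ of $d_{i-1}$ that contains both. The last state $d_k$ meets $M$ and $M'$.
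\end{IEEEproof}

Taking $M=M'$ and using Lemma~\ref{lem:sub}, we obtain, for every tracker $T$ of $G^a$ and every tracker $S$ of $G$,
\begin{equation}\label{eq:one}
\begin{gathered}
L_m(T,T_J)=\Phi^a(J),\qquad L_m(T,T_K)=\Phi^a(K),\\
L_m(S,S_K)=P(K).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:W}
Let $T$ be a tracker of $G^a$.
\begin{enumerate}
\item $J$ is weakly $W$-$CA$-opaque if and only if $T_J\cap T_K\neq\emptyset$. Otherwise, $J$ is not $W$-$CA$-opaque.
\item If $T$ is deterministic, then $J$ is strongly $W$-$CA$-opaque if and only if $T_J\subseteq T_K$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:sub} and~\ref{lem:track} give
$$
L_m(T,T_J\cap T_K)=\Phi^a(J)\cap\Phi^a(K).
$$
If $T$ is deterministic, a string leads to at most one state, so (\ref{eq:one}) gives
$$
L_m(T,T_J\setminus T_K)=\Phi^a(J)\setminus\Phi^a(K).
$$
Apply (\ref{eq:acc}) to the two identities.
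\end{IEEEproof}

The \emph{observer} of $H$ is the accessible automaton that starts at $d_0$ and moves from $d$ under $\sigma$ to $F(d,\sigma)$ whenever this set is nonempty. It satisfies (a) and (b), so it is a deterministic tracker. Let $G_{obs}$ and $G^a_{obs}$ be the observers of $G$ and $G^a$. For $T=G^a_{obs}$, the sets $T_J$ and $T_K$ are called $Y_J$ and $Y_K$ in \cite{source}, and Theorem~\ref{thm:W} reads as follows.

\begin{corollary}[Corollary~2 of \cite{source}]\label{cor:W}
$J$ is strongly, weakly, or not $W$-$CA$-opaque if and only if $Y_J\subseteq Y_K$, $Y_J\cap Y_K\neq\emptyset$, or $Y_J\cap Y_K=\emptyset$, respectively.
\end{corollary}

\begin{example}\label{ex:1}
Let $G$ have initial state $0$ and two observable transitions $(0,a,1)$ and $(0,b,2)$. Only the first is attackable, with attack language $\{a,b\}$. Its automaton has an initial state $u$, a marked state $v$, and transitions $(u,a,v)$ and $(u,b,v)$. Let $Q_J=\{2\}$ and $Q_K=\{1\}$.

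The observer $G^a_{obs}$ moves from $\{0,u\}$ to $\{1,v\}$ under $a$ and to $\{1,2,v\}$ under $b$. Only $\{1,2,v\}$ is in $Y_J$, and it is also in $Y_K$. Hence $J$ is strongly $W$-$CA$-opaque. Indeed, $\Phi^a(J)=\{b\}$ and $\Phi^a(K)=\{a,b\}$.
\end{example}

\section{Verification of $N$-$CA$-opacities}\label{s5}

For a tracker $T$ of $G^a$ and a tracker $S$ of $G$, let $R=T\|S$ be the accessible part of their product. Thus a path of $R$ is a pair of paths of $T$ and $S$ with the same label. Let $R_J$ be the set of states of $R$ whose first component is in $T_J$, and $R_K$ the set of those whose second component is in $S_K$. We call $S$ \emph{complete} if every state has a successor under every event of $\Sigma_o$.

\begin{theorem}\label{thm:N}
Let $T$ be a tracker of $G^a$, let $S$ be a tracker of $G$, and let $R=T\|S$.
\begin{enumerate}
\item $J$ is weakly $N$-$CA$-opaque if and only if $R_J\cap R_K\neq\emptyset$. Otherwise, $J$ is not $N$-$CA$-opaque.
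\item If $S$ is deterministic and complete, then $J$ is strongly $N$-$CA$-opaque if and only if $R_J\subseteq R_K$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By the definition of $R$ and (\ref{eq:one}),
$$
L_m(R,R_J\cap R_K)=\Phi^a(J)\cap P(K).
$$
If $S$ is deterministic and complete, each string of $\Sigma_o^*$ leads $S$ to exactly one state. By (\ref{eq:one}), this state is outside $S_K$ exactly when the string is outside $P(K)$. Hence
$$
L_m(R,R_J\setminus R_K)=\Phi^a(J)\setminus P(K).
$$
Apply (\ref{eq:acc}) to the two identities.
\end{IEEEproof}

In \cite{source}, $G_{obs}$ is completed to $\tilde G_{obs}$ by sending every missing transition to an unmarked sink that loops on all events. We name this sink $\emptyset$, and drop it if it is inaccessible. Since $\emptyset\subseteq F(d,\sigma)$ and $F(\emptyset,\sigma)=\emptyset$, the completion of a tracker is again a tracker. In particular, $\tilde G_{obs}$ is a deterministic and complete tracker of $G$. For
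$$
R=G_{aug}=G^a_{obs}\|\tilde G_{obs},
$$
the sets $R_J$ and $R_K$ are called $Z_J$ and $Z_K$ in \cite{source}, and Theorem~\ref{thm:N} reads as follows.

\begin{corollary}[Theorem~3 of \cite{source}]\label{cor:N}
$J$ is strongly, weakly, or not $N$-$CA$-opaque if and only if $Z_J\subseteq Z_K$, $Z_J\cap Z_K\neq\emptyset$, or $Z_J\cap Z_K=\emptyset$, respectively.
\end{corollary}

\begin{remark}
Let $n=|Q\cup\tilde Q|$ and $m=|Q|$. Then $G^a_{obs}$ has at most $2^n$ states, and $G_{aug}$ has at most $2^{n+m}$ states.
\end{remark}

\begin{example}
In Example~\ref{ex:1}, the only state in $Z_J$ is $(\{1,2,v\},\{2\})$, and the only state in $Z_K$ is $(\{1,v\},\{1\})$. Hence $J$ is not $N$-$CA$-opaque. Indeed, $\Phi^a(J)=\{b\}$ and $P(K)=\{a\}$.
\end{example}

\section{Polynomial algorithms for weak opacity and non-opacity}\label{s6}

The \emph{detector} \cite{shu} of $H$ is the accessible automaton that starts at $d_0$ and has the following transitions. If $F(d,\sigma)$ is a singleton, it is the only $\sigma$-successor of $d$. Otherwise, the $\sigma$-successors of $d$ are all the two-element subsets of $F(d,\sigma)$. Conditions (a) and (b) hold by this definition, so the detector is a tracker.

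Let $G_{det}$ and $G^a_{det}$ be the detectors of $G$ and $G^a$, and let $\tilde G_{det}$ be the completion of $G_{det}$ by a sink. Following \cite{source}, we write $D_J,D_K$ for $T_J,T_K$ when $T=G^a_{det}$, and $C_J,C_K$ for $R_J,R_K$ when
$$
R=G^T_{aug}=G^a_{det}\|\tilde G_{det}.
$$
The first parts of Theorems~\ref{thm:W} and~\ref{thm:N} apply as they stand.

\begin{corollary}[Theorems~4 and~5 of \cite{source}]\label{cor:det}
The following hold.
\begin{enumerate}
\item $J$ is weakly $W$-$CA$-opaque if and only if $D_J\cap D_K\neq\emptyset$, and not $W$-$CA$-opaque if and only if $D_J\cap D_K=\emptyset$.
\item $J$ is weakly $N$-$CA$-opaque if and only if $C_J\cap C_K\neq\emptyset$, and not $N$-$CA$-opaque if and only if $C_J\cap C_K=\emptyset$.
\end{enumerate}
\end{corollary}

\begin{remark}
Apart from the initial state, each state of a detector has one or two elements. Thus $G^a_{det}$ has $O(n^2)$ states and $G^T_{aug}$ has $O(n^2m^2)$ states, which are the bounds of \cite{source}. Each set $F(d,\sigma)$ is found by one graph search. Both automata can therefore be built and tested in time polynomial in the sizes of $G$ and the automata $G_{tr}$.
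\end{remark}

\begin{example}
In Example~\ref{ex:1}, the $b$-successors of $\{0,u\}$ in $G^a_{det}$ are $\{1,2\}$, $\{1,v\}$, and $\{2,v\}$. The first lies in $D_J\cap D_K$, so $J$ is weakly $W$-$CA$-opaque. The last lies in $D_J\setminus D_K$, although $J$ is strongly $W$-$CA$-opaque. Hence determinism cannot be dropped from the second part of Theorem~\ref{thm:W}.
\end{example}

\begin{remark}
The second part of Theorem~\ref{thm:N} does not require $T$ to be deterministic. Strong $N$-$CA$-opacity can therefore be tested on $G^a_{det}\|\tilde G_{obs}$, which has $O(n^2 2^m)$ states and is polynomial in the size of the attack model. The same saving, from determinizing only the right side of an inclusion, is obtained for classical opacity in \cite[Theorem~3]{balun21}.
\end{remark}

\begin{remark}
It is asked in \cite{source} whether the two strong properties have polynomial tests. When $\Sigma_o^a=\emptyset$, both properties become $P(J)\subseteq P(K)$. Deciding this inclusion is PSPACE-complete, even when $G$ is deterministic and has three events, one of them unobservable \cite[Lemma~5 and Theorem~6]{balun20}. So no such tests exist unless $\mathrm{P}=\mathrm{PSPACE}$.
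\end{remark}

\section{Conclusion}\label{s7}

We have given a self-contained proof of the opacity criteria of \cite{source} for finite deterministic systems, regular attack languages, and languages marked by sets of states. The proof has three steps. (1)~Cutting paths shows that $G^a$ marks the attacked languages. (2)~Two one-step conditions, shared by observers, detectors, and their completions, determine the marked languages that the tests use. (3)~Each test is an emptiness check for one of these languages or for its counterpart in a product. The argument also shows that determinism is used only for the strong properties, and in the $N$-$CA$ setting only for the tracker of the unattacked system.

\end{document}
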